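\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Structured sparsity \\ that submodular norms cannot exploit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lova}{Lov\'asz }
\newenvironment{proof}{\par\noindent{\bf Proof\ }}{\hfill\rule{1.5ex}{1.5ex}\\[2mm]}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Norms built from submodular functions are a standard way to bring prior knowledge about supports into convex estimation. We ask whether every structure can be exploited by a suitable norm of this kind, and show that the answer is no. Suppose that the support consists of the $s$ largest of $p$ Gaussian scores whose pairwise correlations tend to zero, and that the nonzero coefficients are Gaussian. Then any submodular norm needs as many Gaussian measurements as the $\ell_1$-norm, up to a factor $1-o(1)$, whether $s$ is proportional to $p$ or much smaller. This covers \lova extensions, their $\ell_q$ versions, and all sums of $\ell_q$-norms over overlapping groups. Such supports can nevertheless be confined to a list of almost polynomial size, on which the latent group Lasso needs at most about $2s$ measurements, compared with $2s\log(p/s)$ for the best submodular norm when $s=o(p)$. For supports formed by nearest neighbors among random unit vectors of $\rb^k$, we show that submodular norms lose their advantage when $k$ crosses the order $\log p$.
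\end{abstract}

\section{Introduction}

Structured sparsity is motivated by a counting argument. Stable recovery of a vector with $s$ nonzero entries out of $p$ takes on the order of $s\log(p/s)$ random measurements. If the support is known to belong to a list of $N$ sets, then $O(s+\log N)$ measurements are enough, whatever the list~\cite{huang,baraniuk}. The estimators behind this bound search over supports, and much effort has gone into obtaining the same gain from a norm.

Bach~\cite{bach} proposed to encode the prior knowledge in a nondecreasing submodular function $F$, and showed that the convex envelope of $w\mapsto F(\mathrm{Supp}(w))$ on the $\ell_\infty$-ball is a norm given by the \lova extension of $F$. These norms, their $\ell_q$ versions~\cite{obozinski} and overlapping group norms~\cite{zhao,jenatton} can express groups, hierarchies and spatial patterns. Their analysis usually starts from a given penalty, and determines which supports it favors or what its relaxation preserves~\cite{bach,obozinski,halabi}. In this paper we start from the supports. \emph{Given a short list of possible supports, is there always a submodular norm that takes advantage of it?} A submodular function has $2^p-1$ parameters, and we put no limit on the cost of finding or evaluating it, so one may expect a positive answer. Our contributions are as follows:

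\hspace*{.25cm} $-$ We identify a class of random supports on which no submodular norm improves on the phase transition of the $\ell_1$-norm, even by a constant factor (Section~\ref{sec:main}). The result holds with probability tending to one, for proportional as well as sublinear sparsity.

\hspace*{.25cm} $-$ We apply it to variables that carry known random embeddings in $\rb^k$, the active ones being those closest to an unknown direction. Submodular norms gain nothing when $k\gg\log p$, while simple group norms do gain when $k\ll\log p$ (Section~\ref{sec:nn}).

\hspace*{.25cm} $-$ We show that convexity is not the obstruction. The supports can be confined to a list of almost polynomial size, on which the latent group Lasso~\cite{jacob} beats every submodular norm, by a factor $\log(p/s)$ when $s=o(p)$ (Section~\ref{sec:list}).

Earlier lower bounds concern a fixed group norm~\cite{negahban}, combinations of prescribed norms~\cite{oymak}, or permutation-invariant convex penalties~\cite{celentano}. The $\ell_1$-norm is also known to be optimal for unstructured sparsity under criteria based on restricted isometry~\cite{traonmilin}. Here the norm may be tailored to the structure, and some convex penalties do succeed.

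The closest work is in combinatorial optimization. Following~\cite{chekuri}, Adamczyk, Ueltzen and Vondr\'ak~\cite{adamczyk} construct distributions with polynomial-size support that approximate the uniform expectation of every nonnegative submodular function. They start from a low-dimensional Gaussian vector and an independent scalar perturbation. We use the same two ingredients, and the principle that such sets look random to submodular functions is theirs. Exact recovery, however, is not the expectation of a submodular function. It depends on the marginal gains at the realized support, measured on a scale that itself depends on the support. We control these gains with probability tending to one, and by a separate argument for sets of vanishing density. The idea of deriving unpredictability from small pairwise overlaps goes back to Nisan and Wigderson~\cite{nisan}.

\textbf{Notation.} \hspace*{.15cm}
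Let $V=\{1,\dots,p\}$. For $w\in\rb^p$ and $A\subset V$, the vector $w_A\in\rb^p$ agrees with $w$ on $A$ and vanishes elsewhere, and $w(A)=\sum_{i\in A}w_i$. We write $A+i=A\cup\{i\}$, $A-i=A\setminus\{i\}$ and $F(i|A)=F(A+i)-F(A-i)$. The letter $G$ denotes a standard normal variable, and $g$ a standard normal vector of $\rb^p$ independent of everything else. All limits are as $p\to\infty$, and ``w.h.p.'' means with probability tending to one. Throughout, $s\to\infty$ and $\delta=s/p\leqslant 1-c$ for a constant $c>0$.

\section{Review of submodular norms and exact recovery}
\label{sec:review}

\textbf{Submodular norms.} \hspace*{.15cm}
A set-function $F$ is submodular if each $F(i|A)$ is nonincreasing in $A$. Following~\cite{patton}, we call a norm $\Omega$ on $\rb^p$ \emph{submodular} if $\Omega(w)=\Omega(|w|)$ and
\begin{equation}
\label{eq:sub}
\forall v,w\in\rb_+^p,\qquad \Omega(v\vee w)+\Omega(v\wedge w)\leqslant\Omega(v)+\Omega(w),
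\end{equation}
where $\vee$ and $\wedge$ are the componentwise maximum and minimum. This class is closed under sums and contains the following three families.

\hspace*{.25cm} $-$ The norms $f(|w|)$ of~\cite{bach}, where $f(v)=\int_0^\infty F(\{v>t\})\,dt$ is the \lova extension of a nondecreasing submodular $F$. Eq.~(\ref{eq:sub}) holds for each level $t$.

\hspace*{.25cm} $-$ Their $\ell_q$ versions~\cite{obozinski}, $\inf_{\eta>0}\frac1q\sum_i|w_i|^q\eta_i^{1-q}+(1-\frac1q)f(\eta)$ for $1<q<\infty$. The objective is jointly submodular in $(|w|,\eta)$, and partial minimization preserves submodularity.

\hspace*{.25cm} $-$ The norms $\sum_B d_B\|w_B\|_q$, with $d_B\geqslant0$ and arbitrary overlapping groups~\cite{zhao,jenatton}. For finite $q$, each term is a concave function of a sum of increasing functions of single coordinates.

\textbf{Latent group Lasso.} \hspace*{.15cm}
Given a family $\mathcal G$ of subsets of $V$, let $\Omega_{\mathcal G}(w)$ be the minimum of $\sum_B\|v^B\|_2$ over all decompositions $w=\sum_Bv^B$, where $B$ ranges over $\mathcal G$ and the singletons, and $v^B$ is supported in $B$~\cite{jacob}. The dual norm is $\max_B\|y_B\|_2$. This norm is in general not submodular.

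\textbf{Statistical dimension.} \hspace*{.15cm}
Let $X\in\rb^{n\times p}$ have independent standard normal entries, and be independent of $\Omega$ and of $w\neq0$. We say that $\Omega$ \emph{recovers} $w$ if $w$ is the unique minimizer of $\Omega(v)$ subject to $Xv=Xw$. Recovery is governed by
\[
\Delta(\Omega,w)=\E_g\,\dist^2(g,K),\qquad K=\{\lambda y:\ \lambda\geqslant0,\ y\in\partial\Omega(w)\}.
\]
Precisely, fix $\varepsilon>0$ and let $N\to\infty$. The probability of recovery tends to one if $\Delta\leqslant N$ and $n\geqslant(1+\varepsilon)N$, and to zero if $\Delta\geqslant N$ and $n\leqslant(1-\varepsilon)N$~\cite[Sections 6 and 7]{almt}.

\textbf{Two reference values.} \hspace*{.15cm}
We compare $\Delta$ with
\[
n_1=\min_{\tau\geqslant0}\ s(1+\tau^2)+(p-s)\,\E(|G|-\tau)_+^2
\qquad\text{and}\qquad n_2=2s-s^2/p .
\]
The first is the Donoho--Tanner threshold of the $\ell_1$-norm. It satisfies $\Delta(\|\cdot\|_1,w)\leqslant n_1$ when $w$ has $s$ nonzero entries, and $n_1\sim2s\log(p/s)$ when $\delta\to0$~\cite{donoho,almt}. The second is the threshold of the group Lasso with large disjoint groups~\cite{djm}. For $\delta=0.01$, we have $n_1\approx6.1s$ and $n_2=1.99s$.

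\section{Supports with weakly correlated scores}
\label{sec:main}

Each variable receives a latent score, and the variables with the highest scores are active. Formally, let $\xi\sim\mathcal N(0,\Sigma)$ with $\Sigma_{ii}=1$, and let $\xi_{(s)}$ be its $s$-th largest entry. We make three assumptions.

\hspace*{.25cm} \textbf{(A1)} $\mu=\max_{i\neq j}|\Sigma_{ij}|\to0$.

\hspace*{.25cm} \textbf{(A2)} $J$ is a random set of size $s$ with $\{\xi>\xi_{(s)}+e\}\subset J\subset\{\xi\geqslant\xi_{(s)}-e\}$, for some $0\leqslant e=o_P(\sqrt{\log(p/s)})$.

\hspace*{.25cm} \textbf{(A3)} $w^\ast=\beta_J$, where $\beta\sim\mathcal N(0,I_p)$ is independent of $(\xi,J)$.

The main case is $e=0$, and the slack is only used in Section~\ref{sec:list}. No rate is required in (A1), and $\Sigma$ may have very low rank. Our main result is the following (all proofs are in the appendix).

\begin{proposition}[Optimality of the $\ell_1$-norm]
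\label{prop:main}
Assume (A1)--(A3). For any sequence of submodular norms $\Omega$, which may depend on $\Sigma$ and on the law of $J$, and for any $\varepsilon>0$,
\[
\PP\big(\Delta(\Omega,w^\ast)\geqslant(1-\varepsilon)\,n_1\big)\to1 .
\]
Consequently, if $n\leqslant(1-\varepsilon)n_1$, the probability that $\Omega$ recovers $w^\ast$ tends to zero.
\end{proposition}

The bound is attained, since the $\ell_1$-norm is submodular. The statement also rules out a norm that gains on a fixed fraction of the supports at the expense of the others.

The mechanism is as follows. To beat the $\ell_1$-norm, a norm must charge inactive variables more than active ones. By submodularity, the price of variable $i$ can only decrease when other variables become active, so this price is a \emph{monotone} predictor of the event $i\in J$. Resampling $\xi_i$ moves every other score by at most $\mu$ times as much. A monotone predictor cannot distinguish this from a small shift of the common threshold, even when the other active variables determine exactly whether $i$ is active.

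The next two propositions turn this into bounds on subgradients. The restriction of $\Omega$ to $\rb^J$ is differentiable almost everywhere. Hence, almost surely, all $y\in\partial\Omega(w^\ast)$ have the same nonzero part $y_J$, and we can define the typical price of an active variable,
\[
L=\|y_J\|_2/\sqrt s .
\]
In the proportional regime, inactive variables are on average no more expensive than $L$.

\begin{proposition}[Subgradients, proportional sparsity]
\label{prop:linear}
In the setting of Proposition~\ref{prop:main}, assume $\delta\to\delta_0>0$ and fix $\eta\in(0,1)$. There is a constant $\bar\kappa$ such that, w.h.p., there exist $W\subset V\setminus J$ and numbers $\kappa_i\in[0,\bar\kappa]$ with
\[
|W|\geqslant p-s-\eta p,\qquad \sum_{i\in W}\kappa_i\leqslant(1+\eta)(p-s),
\]
and $|y_i|\leqslant\kappa_iL$ for all $i\in W$ and all $y\in\partial\Omega(w^\ast)$.
\end{proposition}

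In the sublinear regime, a small shift of the threshold may change the size of the support by a large factor. We obtain a smaller set $W$, which is still enough to give the exact constant.

\begin{proposition}[Subgradients, sublinear sparsity]
\label{prop:sparse}
In the setting of Proposition~\ref{prop:main}, assume $\delta\to0$ and fix $\gamma\in(0,1/10)$. Then, w.h.p., there exists $W\subset V$ with $|W|\geqslant\delta^\gamma p$ such that, for all $y\in\partial\Omega(w^\ast)$,
\[
\big|\{i\in W:\ |y_i|>(1+\gamma)^3L\}\big|\leqslant\delta^{1-4\gamma}p .
\]
\end{proposition}

\section{Examples of structured supports}
\label{sec:examples}

Let $u_1,\dots,u_p$ be independent and uniform on the unit sphere of $\rb^k$, with $k\geqslant3$. These vectors are known, and norms may depend on them. For $x\in\rb^k$, let $A(x)$ be the set of indices of the $s$ largest values $u_i^\top x$. Coefficients are Gaussian, as in (A3).

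\subsection{Nearest neighbors}
\label{sec:nn}

Take $J=A(z)$ with $z\sim\mathcal N(0,I_k)$. This models variables, such as words or genes, that come with an embedding and are relevant when they are close to an unknown topic. The support has only $k-1$ degrees of freedom. Whether a submodular norm can use this depends on the ratio $k/\log p$.

\begin{proposition}[Critical dimension]
\label{prop:nn}
Let $J=A(z)$ and $\varepsilon>0$.

(i) If $k/\log p\to\infty$, any sequence of submodular norms has $\Delta\geqslant(1-\varepsilon)n_1$ w.h.p.

(ii) If $k/\log p\to0$ and $\delta\to\delta_0>0$, a group Lasso with disjoint groups has $\Delta\leqslant(1+\varepsilon)n_2$ w.h.p.

(iii) If $k/\log p\to0$ and $s=\lfloor p^\alpha\rfloor$ with $\alpha\in(0,1)$, the sum of such a norm and a multiple of the $\ell_1$-norm has $\Delta=O(ks)=o(n_1)$ w.h.p.
\end{proposition}

\subsection{Short lists of supports}
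\label{sec:list}

Rounding the direction of $z$ to a net leaves only few possible supports, and answers the question of the introduction.

\begin{proposition}[Separation from the latent group Lasso]
\label{prop:list}
Assume $s/\log p\to\infty$, and let $r\to\infty$ arbitrarily slowly. There are families $\mathcal G$ of subsets of size $s$, and distributions of $J$ on $\mathcal G$, such that for every $\varepsilon>0$:

(i) for large $p$, $|\mathcal G|\leqslant p^{\,r\log\log p}$, and $|\mathcal G|\leqslant p^{\,r}$ if $s\leqslant p^\alpha$ for a fixed $\alpha<1$,

(ii) any sequence of submodular norms has $\Delta(\Omega,w^\ast)\geqslant(1-\varepsilon)n_1$ w.h.p.,

(iii) $\Delta(\Omega_{\mathcal G},w^\ast)\leqslant(1+\varepsilon)n_2$ w.h.p.
\end{proposition}

Part (iii) is proved by exhibiting a subgradient, in the spirit of~\cite{rao}. For $s=\lfloor p^\alpha\rfloor$ and fixed $\varepsilon$, a list of \emph{polynomial} size is enough for (ii) and (iii) to hold with probability $1-\varepsilon$ for all large $p$. Otherwise the required exponent would diverge along a subsequence, and a slower sequence $r$ would contradict the proposition. A second-order cone program of polynomial size then succeeds with about $2s$ measurements, while every submodular norm needs about $2s\log(p/s)$.

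\section{Conclusions}

A short description of the possible supports does not guarantee that any submodular norm can use it. On supports driven by weakly correlated scores, the whole class has the same optimal phase transition as the $\ell_1$-norm, whereas the latent group Lasso can remove the logarithmic factor. Our results concern norms chosen independently of the design, so they do not cover the spectral functions of $X^\top X$ proposed in~\cite{bach}. They also concern generic coefficients, since ties between magnitudes are a separate structure that these norms can use. Two questions remain open: the exact threshold of the best submodular norm when $k$ is a constant multiple of $\log p$, and a characterization of the lists on which some submodular norm succeeds with $O(s)$ measurements.

\appendix

\section{Properties of subgradients}

We first reduce to a set-function. Given $\beta$, let
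\[
F(A)=\Omega(\beta_A).
\]
This function is submodular by Eq.~(\ref{eq:sub}), nondecreasing because a sign-invariant norm is monotone, and almost surely positive on nonempty sets. For $y\in\partial\Omega(w^\ast)$, put $a_i=|y_i\beta_i|$. We have $y^\top v\leqslant\Omega(v)$ for all $v$, with equality at $v=\beta_J$. Choosing the signs of $v$ gives
\begin{equation}
\label{eq:base}
\forall A\subset V,\quad a(A)\leqslant F(A),\qquad\text{and}\qquad a(J)=F(J).
\end{equation}
Note that $\|y_J\|_1\leqslant Ls$. W.h.p.\ $\|\beta_J\|_4^4\leqslant4s$, and then H\"older's inequality gives
\begin{equation}
\label{eq:holder}
\forall H\subset J,\quad a(H)\leqslant2Ls\,(|H|/s)^{1/4};\qquad\text{in particular}\quad F(J)\leqslant2Ls .
\end{equation}
Finally, removing elements one at a time shows that any submodular $F$ satisfies
\begin{equation}
\label{eq:remove}
\forall D\subset A,\qquad\sum_{i\in D}F(i|A)\leqslant F(A)-F(A\setminus D).
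\end{equation}

\subsection{Proof of Proposition~\ref{prop:linear}}

Define $\theta$ by $\PP(G>\theta)=\delta$. By the Hermite expansion, the covariance of $1_{\xi_i>t}$ and $1_{\xi_j>t}$ is at most $|\Sigma_{ij}|$. Thus $|\{\xi>t\}|/p$ has variance at most $\mu+1/p$ for every $t$, and $\xi_{(s)}-\theta\to0$ in probability. Choose a deterministic $\omega\to0$ such that $\mu/\omega\to0$ and $\xi_{(s)}+e\leqslant\theta+\omega$ w.h.p. Let $\Theta$ be uniform on $[\theta+\omega,\theta+2\omega]$, independently of everything else, and set
\[
S=\{\xi>\Theta\},\qquad\varepsilon_1=2\mu/\omega+\omega,\qquad\varepsilon_2=\E\big||S|/p-\delta\big| .
\]
Then $\varepsilon_1,\varepsilon_2\to0$, $S\subset J$ w.h.p., and $|J\setminus S|=o_P(p)$.

\begin{lemma}[Monotone predictors, proportional sparsity]
\label{lem:linear}
Let $\phi_1,\dots,\phi_p:2^V\to[0,1]$ be nonincreasing, with $\phi_i(A)=\phi_i(A-i)$. Let $Z(A)=\frac1p\sum_i(1_{i\in A}-\delta)\phi_i(A)$. Then $\E Z(S)^2\leqslant4\varepsilon_1+2\varepsilon_2$.
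\end{lemma}
\begin{proof}
Let $\chi:2^V\to[0,1]$ be nonincreasing. We first show that, for each $i$,
\begin{equation}
\label{eq:one}
\big|\E[(1_{i\in S}-\delta)\,\chi(S-i)]\big|\leqslant\varepsilon_1 .
\end{equation}
The vector with entries $\zeta_j=\xi_j-\Sigma_{ij}\xi_i$ is independent of $\xi_i$. The function $\psi(t)=\chi(\{j\neq i:\zeta_j>t\})$ is nondecreasing, and both $\chi(S-i)$ and $\psi(\Theta)$ lie between $\psi(\Theta-\mu|\xi_i|)$ and $\psi(\Theta+\mu|\xi_i|)$. Since $\int_\rb[\psi(t+h)-\psi(t-h)]dt\leqslant2h$ for $h\geqslant0$, averaging over $\Theta$ gives $\E|\chi(S-i)-\psi(\Theta)|\leqslant2\mu/\omega$. Conditionally on $(\zeta,\Theta)$, the probability of $i\in S$ is within $\omega$ of $\delta$. Hence $|\E[(1_{i\in S}-\delta)\psi(\Theta)]|\leqslant\omega$, and Eq.~(\ref{eq:one}) follows.

Next, $\chi(S-i)-\chi(S)$ vanishes unless $i\in S$, so
\begin{align*}
\E[Z(S)\chi(S)]={}&\frac1p\sum_i\E\big[(1_{i\in S}-\delta)\,(\phi_i\chi)(S-i)\big]\\
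&-\frac{1-\delta}p\sum_i\E\big[\phi_i(S)\,(\chi(S-i)-\chi(S))\big].
\end{align*}
By Eq.~(\ref{eq:one}), the first term is at most $\varepsilon_1$ in absolute value. The subtracted term is nonnegative, and is largest when all $\phi_i$ equal $1$. In that case $Z(S)=|S|/p-\delta$, and the same identity bounds it by $\varepsilon_1+\varepsilon_2$. Therefore $|\E[Z(S)\chi(S)]|\leqslant2\varepsilon_1+\varepsilon_2$.

Finally, $Z=(1-\delta)(\chi_1-\chi_2)-\delta\chi_3$, where
\[
\chi_1(A)=1-\frac1p\sum_{i\in A}(1-\phi_i(A)),\quad\chi_2(A)=1-\frac{|A|}p,\quad\chi_3(A)=\frac1p\sum_{i\notin A}\phi_i(A).
\]
These three functions are nonincreasing with values in $[0,1]$. Applying the last bound to each proves the lemma.
\end{proof}

Choose $T>1$ with $\PP(|G|\notin[1/T,T])+1/T<\eta$, and let $U=\{i:1/T\leqslant|\beta_i|\leqslant T\}$. Conditionally on $\beta$, we apply Lemma~\ref{lem:linear} to
\[
\phi_i(A)=1_{i\in U}\,\min\Big\{1,\ \frac{s\,F(i|A)}{T^2|\beta_i|\,F(A+i)}\Big\}.
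\]
Writing $\phi_i$ for $\phi_i(S)$, we obtain
\begin{equation}
\label{eq:two}
\sum_{i\notin S}\phi_i=\frac{p-s}s\sum_{i\in S}\phi_i+o_P(p).
\end{equation}
From now on we work on the event where $\varnothing\neq S\subset J$ and Eq.~(\ref{eq:holder}) holds.

\textbf{The set $W$.} Let $W=\{i\in U\setminus J:\phi_i<1\}$. Eq.~(\ref{eq:remove}) gives $\sum_{i\in S}F(i|S)\leqslant F(S)$, so $\sum_{i\in S}\phi_i\leqslant s/T$. By Eq.~(\ref{eq:two}), at most $p/T+o_P(p)$ indices outside $S$ have $\phi_i=1$. Thus $|W|\geqslant p-s-\eta p$ w.h.p.

\textbf{Inactive variables.} For $i\in W$ we have $F(i|S)\leqslant(T^3/s)F(S+i)$, and hence $F(S+i)\leqslant F(S)/(1-T^3/s)$. By Eq.~(\ref{eq:base}), $a_i\leqslant F(i|J)\leqslant F(i|S)$. So $|y_i|\leqslant\kappa_iL$ with
\[
\kappa_i=\frac{T^2F(S)}{Ls\,(1-T^3/s)}\ \phi_i .
\]
By Eq.~(\ref{eq:holder}), the factor in front of $\phi_i$ is at most $\bar\kappa=3T^2$ for large $p$.

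\textbf{Active variables.} Let $D=\{i\in S:F(i|S)>a_i\}$. Eqs.~(\ref{eq:remove}) and~(\ref{eq:base}) give
\[
\sum_{i\in D}F(i|S)\leqslant F(J)-F(S\setminus D)\leqslant a(J)-a(S\setminus D)=a(D)+a(J\setminus S).
\]
That is, $\sum_{i\in S}(F(i|S)-a_i)_+\leqslant a(J\setminus S)$. Using Eq.~(\ref{eq:holder}),
\[
\frac{T^2F(S)}s\sum_{i\in S}\phi_i\leqslant\sum_{i\in S\cap U}\frac{F(i|S)}{|\beta_i|}\leqslant\|y_J\|_1+T\,a(J\setminus S)\leqslant(1+o_P(1))Ls .
\]
With Eq.~(\ref{eq:two}), this yields $\sum_{i\in W}\kappa_i\leqslant(1+o_P(1))(p-s)$, as required.

\subsection{Proof of Proposition~\ref{prop:sparse}}

Here we let $\theta=\sqrt{2\log(1/\delta)}$, so that $\PP(G\geqslant t\theta)\leqslant\delta^{t^2}$ for $t\geqslant0$.

\begin{lemma}[Monotone predictors, sublinear sparsity]
\label{lem:sparse}
Let $\chi_1,\dots,\chi_p:2^V\to\{0,1\}$ be nondecreasing, with $\chi_i(A)=\chi_i(A-i)$. Assume that
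\begin{equation}
\label{eq:hyp}
|C|\leqslant\delta^{1-2\gamma}p\quad\Longrightarrow\quad\sum_{i\in V}\chi_i(C)\leqslant\delta^\gamma p .
\end{equation}
Then $\sum_{i\in J}\chi_i(J)=o_P(s)$, uniformly over such functions.
\end{lemma}
\begin{proof}
Take $2s$ disjoint sets of $\lfloor1/(2\delta)\rfloor$ indices. By Slepian's inequality~\cite{slepian}, the largest score in each is stochastically at least $\sqrt\mu\,G_0+\sqrt{1-\mu}\max_{1\leqslant j\leqslant1/(2\delta)}G_j$, with independent standard normal $G_j$. This exceeds $(1-\gamma/8)\theta$ w.h.p. By Markov's inequality, w.h.p.\ at least $s$ of the sets contain such a score. With (A2), we get $J\subset\{\xi\geqslant(1-\gamma/4)\theta\}$ w.h.p.

For $x\in\rb^p$, let $C(x)=\{j:x_j\geqslant(1-\gamma/2)\theta\}$. Since $\E|C(\xi)|\leqslant\delta^{1-\gamma}p$, the size of $C(\xi)$ exceeds $\delta^{1-2\gamma}p$ with probability at most $\delta^\gamma$. By Eq.~(\ref{eq:hyp}), $\sum_i\E\chi_i(C(\xi))\leqslant2\delta^\gamma p$.

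With $G$ independent of $\xi$, define $\xi^i_j=\xi_j+\Sigma_{ij}(G-\xi_i)$. The vector $\xi^i$ has the law of $\xi$ and is independent of $\xi_i$. Suppose that $J\subset\{\xi\geqslant(1-\gamma/4)\theta\}$, $|G|\leqslant\theta$ and $3\mu\leqslant\gamma/4$, all of which hold w.h.p. Then $J-i\subset C(\xi^i)$ for every $i\in J$ with $\xi_i\leqslant2\theta$, so
\[
\sum_{i\in J}\chi_i(J)\leqslant|\{\xi>2\theta\}|+\sum_{i\in V}1_{\xi_i\geqslant(1-\gamma/4)\theta}\ \chi_i(C(\xi^i)).
\]
The right side has expectation at most $\delta^4p+\delta^{1-\gamma/2}\cdot2\delta^\gamma p=o(s)$.
\end{proof}

\textbf{Choice of a scale.} Choose $T>1$ with $\PP(|G|\notin[1/T,T])<\gamma/4$, and define $U$ as before. We may assume that $|U|>\delta^\gamma p$ and $\delta^{-\gamma}\geqslant2T$. For $m>0$, let
\[
F_m(A)=\min_{B\subset A}\ F(B)+m\delta^{-\gamma}|A\setminus B| .
\]
This is the reduction of $F$ by a constant vector, which is nondecreasing and submodular~\cite[Section 3.1]{fujishige}. Define $\chi_i^m(A)=1$ if $i\in U$ and $F_m(i|A)<m|\beta_i|$, and $\chi_i^m(A)=0$ otherwise.

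For small $m$, $F_m(A)=m\delta^{-\gamma}|A|$, so all $\chi_i^m$ vanish and Eq.~(\ref{eq:hyp}) holds. For large $m$, $\chi^m_i=1$ for all $i\in U$ because $F_m(i|A)\leqslant F(\{i\})$, and Eq.~(\ref{eq:hyp}) fails. Let $m$ be the largest integer power of $1+\gamma$ for which it holds, and let $m'=(1+\gamma)m$. These numbers depend on $\beta$ but not on $(\xi,J)$.

\textbf{Active variables.} We claim that $m\leqslant(1+\gamma)L$ w.h.p. We may assume $L\leqslant m$, so that $F(J)\leqslant2ms$. Let $D=\{i\in J:F_m(i|J)>a_i\}$, let $B$ attain the minimum defining $F_m(J\setminus D)$, and let $H=J\setminus(D\cup B)$. Then $m\delta^{-\gamma}|H|\leqslant F_m(J\setminus D)\leqslant F(J)$, so $|H|\leqslant2\delta^\gamma s$. By Eqs.~(\ref{eq:remove}) and~(\ref{eq:base}),
\[
\sum_{i\in D}F_m(i|J)\leqslant F_m(J)-F_m(J\setminus D)\leqslant F(J)-F(B)\leqslant a(D)+a(H).
\]
Thus $\sum_{i\in J}(F_m(i|J)-a_i)_+\leqslant a(H)$, which is $o(Ls)$ by Eq.~(\ref{eq:holder}).

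Apply Lemma~\ref{lem:sparse} conditionally on $\beta$, and the law of large numbers to $|J\cap U|$. W.h.p., at least $(1-\gamma/2)s$ indices $i\in J\cap U$ satisfy $F_m(i|J)/|\beta_i|\geqslant m$. Summing over them gives
\[
(1-\gamma/2)\,ms\leqslant\|y_J\|_1+T\,a(H)\leqslant(1+o(1))Ls,
\]
which proves the claim.

\textbf{The set $W$.} Eq.~(\ref{eq:hyp}) fails at $m'$. So there are $C\subset V$ and $W\subset U$ with $|C|\leqslant\delta^{1-2\gamma}p$, $|W|>\delta^\gamma p$, and $F_{m'}(i|C)<m'|\beta_i|$ for all $i\in W$. Given $y\in\partial\Omega(w^\ast)$, let $R=\{i\in W:|y_i|>(1+\gamma)m'\}$. Then
\begin{align*}
(1+\gamma)m'\|\beta_R\|_1&\leqslant\sum_{i\in R}\min\{a_i,m'\delta^{-\gamma}\}\leqslant F_{m'}(R)\\
&\leqslant F_{m'}(C\cup R)\leqslant m'\delta^{-\gamma}|C|+m'\|\beta_R\|_1 .
\end{align*}
The four steps use, in order, $\delta^{-\gamma}\geqslant2T$, Eq.~(\ref{eq:base}), monotonicity and submodularity. Since $\|\beta_R\|_1\geqslant|R|/T$, we get $|R|\leqslant(T/\gamma)\delta^{1-3\gamma}p\leqslant\delta^{1-4\gamma}p$ for large $p$. Finally, $(1+\gamma)m'\leqslant(1+\gamma)^3L$ by the claim.

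\section{Exact recovery}

\subsection{Proof of Proposition~\ref{prop:main}}

Passing to subsequences, we may assume that $\delta$ converges. We fix a realization of $w^\ast$ for which the conclusion of Proposition~\ref{prop:linear} or~\ref{prop:sparse} holds, so that only $g$ is random. As $\dist^2(g,K)\geqslant0$, it suffices to bound it from below w.h.p.

\textbf{Case $\delta\to\delta_0>0$.} The minimizer $\tau$ in the definition of $n_1$ satisfies $s\tau=(p-s)\E(|G|-\tau)_+$, and converges to a finite positive limit. Define $h\in\rb^p$ by
\[
h_J=g_J-(1+2\eta)\tau\,y_J/L,\qquad h_i=\mathrm{sign}(g_i)(|g_i|-\tau)_+\ \text{ for }i\in W,
\]
and $h_i=0$ elsewhere. For every $y\in\partial\Omega(w^\ast)$,
\[
h^\top y/L\leqslant g_J^\top y_J/L-(1+2\eta)\tau s+\sum_{i\in W}\kappa_i(|g_i|-\tau)_+ .
\]
The right side does not depend on the choice of $y$. It has mean at most $-\eta\tau s$ and variance $O(p)$, so it is negative w.h.p. In that case $h^\top v\leqslant0$ for all $v\in K$, and
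\[
\|g-v\|_2^2\geqslant2h^\top(g-v)-\|h\|_2^2\geqslant\|g\|_2^2-\|g-h\|_2^2 .
\]
The last expression equals $\|g_J\|_2^2-(1+2\eta)^2\tau^2s+\sum_{i\in W}(g_i^2-\tau^2)_+$. By the choice of $\tau$,
\[
(p-s)\,\E(G^2-\tau^2)_+=(p-s)\,\E(|G|-\tau)_+^2+2\tau^2s .
\]
The law of large numbers now gives $\dist^2(g,K)\geqslant n_1-O(\eta p)$ w.h.p., with a constant depending only on $\delta_0$. Since $n_1\geqslant\delta p$ and $\eta$ is arbitrary, the result follows.

\textbf{Case $\delta\to0$.} Let $\theta=\sqrt{2\log(1/\delta)}$ and $t=\sqrt{1-7\gamma}\,\theta$. For large $p$, $\PP(|G|>t+1)\geqslant\delta^{1-6\gamma}$. The number of $i\in W$ with $|g_i|>t+1$ is binomial with mean at least $\delta^{1-5\gamma}p$, so it is at least $2\delta^{1-4\gamma}p$ w.h.p. Also $\|g_J\|_2\leqslant2\sqrt s$ w.h.p.

Consider $v=\lambda y\in K$. If $\lambda(1+\gamma)^3L\leqslant t$, then $|g_i-v_i|\geqslant1$ for at least $\delta^{1-4\gamma}p$ indices, so $\|g-v\|_2^2\geqslant\delta^{-4\gamma}s\geqslant s\theta^2$. Otherwise,
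\[
\|g-v\|_2\geqslant\lambda L\sqrt s-\|g_J\|_2\geqslant\sqrt s\,\big((1+\gamma)^{-3}t-2\big).
\]
Hence $\dist^2(g,K)\geqslant(1-O(\gamma))s\theta^2$ w.h.p. Since $n_1\sim s\theta^2$ and $\gamma$ is arbitrary, the result follows.

The statement on recovery follows from Section~\ref{sec:review}, applied conditionally on $w^\ast$.

\subsection{Proof of Proposition~\ref{prop:nn}}

Let $\xi_i=u_i^\top z$. Given the $u_i$, this is a Gaussian vector with $\Sigma_{ij}=u_i^\top u_j$.

(i) For a fixed unit vector $x$, $\PP(|u_i^\top x|>t)\leqslant2e^{-kt^2/2}$. Thus $\mu\leqslant3\sqrt{(\log p)/k}$ w.h.p., and Proposition~\ref{prop:main} applies conditionally on the $u_i$.

(ii) Choose $\eta\to0$ and integers $b\to\infty$ such that $b^2\eta\to0$ and $b(6/\eta)^k=o(p)$. Partition the sphere into at most $(6/\eta)^k$ cells of diameter at most $\eta$. Split the indices in each cell into groups of size $b$, and make singletons of the $o(p)$ indices left over. Let $\Omega(w)=\sum_B\sqrt{|B|}\,\|w_B\|_2$.

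By Chebyshev's inequality, a group contains two scores more than $\sqrt\eta$ apart with probability at most $b^2\eta$. Any other group meeting both $J$ and $V\setminus J$ has all its scores within $\sqrt\eta$ of $\xi_{(s)}$. Given $z$, the scores are independent with a common density bounded by $\sqrt k/\|z\|_2=O_P(1)$. By uniform convergence of their empirical distribution function, only $o_P(p)$ of them are that close to $\xi_{(s)}$. So the groups meeting $J$ contain $s+o_P(p)$ indices.

Take the subgradient with $y_B=\sqrt{|B|}\,w^\ast_B/\|w^\ast_B\|_2$ if $B$ meets $J$, and $y_B=\sqrt{|B|}\,g_B/\|g_B\|_2$ otherwise. For $|B|=b$, $\E_g\|g_B-(1-\delta)y_B\|_2^2$ equals $(1+(1-\delta)^2)b$ in the first case and $(\delta^2+o(1))b$ in the second. Each singleton contributes $O(1)$. We conclude with the identity
\begin{equation}
\label{eq:n2}
s\,(1+(1-\delta)^2)+(p-s)\,\delta^2=n_2 .
\end{equation}

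(iii) Let $\varphi$ be the angular radius of a cap of measure $2\delta$. Multiplying the radius of a cap by $\lambda\geqslant1$ multiplies its measure by at most $\lambda^{k-1}$. Take as groups the index sets of the Voronoi cells of a maximal $\varphi$-separated set, for the angular distance. Each cell contains a cap of radius $\varphi/2$ and has diameter at most $2\varphi$.

Since $2^{-k}s=p^{\alpha-o(1)}$, binomial tail bounds give the following w.h.p. Every group has at least $2^{-k}s$ elements. The points $u_i$, $i\in J$, lie within angle $\varphi$ of $z$. The groups meeting $J$ therefore lie within angle $3\varphi$ of $z$, and contain at most $3^ks$ indices in total.

Let $\nu=3^{-k}$ and $\tau^2=2k\log3$, so that $\E(|G|-\tau)_+^2\leqslant e^{-\tau^2/2}=\nu$. Take
\[
\Omega(w)=\tau\|w\|_1+\sum_B2\sqrt{\nu|B|}\,\|w_B\|_2 .
\]
We bound $\E_g\dist^2(g,\partial\Omega(w^\ast))$ group by group. A group meeting $J$ contributes at most $(1+2\tau^2)|B\cap J|+9\nu|B|$, and these terms sum to $O(ks)$. Any other group contributes $\E(Y-2\sqrt{\nu|B|})_+^2$, where $Y=\|(|g_B|-\tau)_+\|_2$ is a $1$-Lipschitz function of $g$ with $\E Y\leqslant\sqrt{\nu|B|}$. By Gaussian concentration this is at most $2e^{-\nu|B|/2}$. These terms sum to $o(1)$, because $\nu|B|\geqslant6^{-k}s=p^{\alpha-o(1)}$.

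\subsection{Proof of Proposition~\ref{prop:list}}

\textbf{Construction and size.} Set
\[
\rho=\min\{\sqrt r,\ \log p,\ (s/\log p)^{1/4}\},\qquad k=\lceil\rho\log p\rceil,\qquad\eta=\frac1\rho\sqrt{\frac{\log(p/s)}{\log p}} .
\]
Let $\mathcal M$ be a maximal $\eta$-separated subset of the unit sphere of $\rb^k$, so that $\log|\mathcal M|\leqslant\ell:=k\log(3/\eta)$. Let $\mathcal G=\{A(x):x\in\mathcal M\}$ and $J=A(\hat z)$, where $z\sim\mathcal N(0,I_k)$ and $\hat z\in\mathcal M$ is closest to $z/\|z\|_2$.

We have $\ell=O(\rho\log p\log\log p)$ in general, and $\ell=O(\rho\log\rho\log p)$ if $s\leqslant p^\alpha$. This proves (i). Moreover $\eta^2s/\ell\to\infty$. Indeed, for $s\leqslant\sqrt p$ this ratio is at least of order $\rho/\log\rho$, and for $s>\sqrt p$ both $\ell$ and $1/\eta$ are bounded by powers of $\log p$.

\textbf{Separation.} We show that, w.h.p.\ over the $u_i$,
\begin{equation}
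\label{eq:sep}
|A(x)\setminus A(x')|\geqslant c\eta s/8\qquad\text{for all distinct }x,x'\in\mathcal M .
\end{equation}
Let $A_0(x)=\{i:u_i^\top x>t\}$, with $t$ chosen so that $\PP(i\in A_0(x))=\delta$. Condition on the length of the projection of $u_i$ on a plane containing $x$ and $x'$. Its direction is then uniform on a circle. The events $i\in A_0(x)$ and $i\in A_0(x')$ correspond to two arcs covering the same fraction $\sigma$ of the circle, rotated by an angle in $[\eta,\pi]$. Their difference covers a fraction at least $\min\{\sigma,1-\sigma,\eta/(2\pi)\}\geqslant(\eta/\pi)\min\{\sigma,1-\sigma\}$. According to the sign of $t$, either $\sigma\leqslant1/2$ always or $\sigma\geqslant1/2$ always. Since $\E\sigma=\delta$,
\[
\PP(i\in A_0(x)\setminus A_0(x'))\geqslant(\eta/\pi)\min\{\delta,1-\delta\}\geqslant c\eta\delta/\pi .
\]
As $\eta^2s/\ell\to\infty$, binomial tail bounds and a union bound give w.h.p.
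\[
|A_0(x)\setminus A_0(x')|\geqslant c\eta s/4,\qquad\big||A_0(x)|-s\big|\leqslant c\eta s/16,
\]
for all distinct $x,x'\in\mathcal M$. One of $A(x)$ and $A_0(x)$ contains the other, so Eq.~(\ref{eq:sep}) follows.

\textbf{Proof of (ii).} With $\xi_i=u_i^\top z$, we have $\mu\leqslant3/\sqrt\rho$ w.h.p., as before. The set $J$ consists of the $s$ largest values $\|z\|_2u_i^\top\hat z$. Since the $u_i$ are independent of $z$,
\[
\max_i\big|\xi_i-\|z\|_2u_i^\top\hat z\big|=O_P\big(\eta\|z\|_2\sqrt{(\log p)/k}\big)=o_P\big(\sqrt{\log(p/s)}\big).
\]
So (A2) holds, with $e$ equal to twice this maximum. By Fubini's theorem we may fix, for each $p$, vectors $u_i$ for which (A1), (A2) and Eq.~(\ref{eq:sep}) hold. Proposition~\ref{prop:main} then gives (ii).

\textbf{Proof of (iii).} Fix $\varepsilon'>0$ and let $v=(1+\varepsilon')\beta_J+g_{V\setminus J}$. For $B\in\mathcal G$ different from $J$, the sets $B\setminus J$ and $J\setminus B$ have the same size, which is at least $c\eta s/8$. Since $\eta s/\ell\to\infty$, chi-square tail bounds and a union bound show that, w.h.p.,
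\[
\|g_{B\setminus J}\|_2\leqslant(1+\varepsilon')\|\beta_{J\setminus B}\|_2\qquad\text{for all }B\in\mathcal G .
\]
Also $\|g\|_\infty\leqslant\|\beta_J\|_2$ w.h.p., because $s/\log p\to\infty$. On these events the dual norm of $v$ equals $\|v_J\|_2$. Since $v^\top w^\ast/\|v_J\|_2=\|w^\ast\|_2\geqslant\Omega_{\mathcal G}(w^\ast)$, the vector $v/\|v_J\|_2$ is a subgradient at $w^\ast$. By the law of large numbers and Eq.~(\ref{eq:n2}), w.h.p.,
\[
\dist^2(g,K)\leqslant\|g-(1-\delta)v\|_2^2\leqslant(1+\varepsilon')^3n_2 .
\]
Thus, w.h.p.\ over $w^\ast$, the conditional median of $\dist(g,K)$ is at most $(1+\varepsilon')^{3/2}\sqrt{n_2}$. This distance is a $1$-Lipschitz function of $g$, so its variance is at most one, and $\sqrt\Delta$ exceeds its median by at most $2$. Since $\varepsilon'$ is arbitrary, (iii) follows.

\end{document}
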